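\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\renewcommand{\phi}{\varphi}
\newcommand{\Ob}{\mathbf O}
\newcommand{\Fb}{\mathbf F}
\newcommand{\M}{\mathcal M}
\newcommand{\Tr}{\mathcal T}
\newcommand{\Fa}{\mathcal F}
\newcommand{\De}{\mathcal D}
\newcommand{\Dbar}{\overline{\mathcal D}}
\newcommand{\Bool}{\mathsf{Bool}}
\newcommand{\Dec}{\mathsf{Dec}(\Delta)}
\newcommand{\Choice}{\mathsf{Choice}(\Delta,d)}
\newcommand{\Obj}{\mathsf{Obj}(\Delta,d)}
\newcommand{\Subj}{\mathsf{Subj}(\Delta,d)}
\newcommand{\viol}{\mathsf{viol}}
\newcommand{\Ts}{\mathsf{Ts}}

\title{A Short Proof of the MaxSAT Reduction for Local, Decision-Sound
  Norm Compliance Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of a MaxSAT Reduction}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  An agent that cannot obey all of its norms has to decide which ones to violate, and it has only
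  its beliefs to go on. Engesser and Ciabattoni formalize this task as the Doxastic Norm Compliance
  Optimization Problem. They show that its local, decision-sound instances reduce in polynomial
  time to weighted partial MaxSAT. The optimal assignments give exactly the subjectively optimal
  decisions and, if the instance is also truthful, exactly the objectively optimal ones. We give a
  shorter proof, for the same translation and under the same hypotheses. It evaluates each
  violation condition and its translation at the same world, and so treats both perspectives in one
  step. Three of the four auxiliary propositions of the original proof become unnecessary, and the
  objective case uses no property of the belief operators.
\end{abstract}

\section{Introduction}
A robot in a hospital or a vehicle in traffic is subject to norms that may pull in different
directions. It may also be unsure, or mistaken, about which of them are in force. A decision can
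then be judged in two ways: \emph{subjectively}, by the violations that the agent's beliefs leave
possible, and \emph{objectively}, by the violations that actually occur.

Several lines of work make reasoning of this kind accessible to propositional tools. On the
doxastic side, restricted modal literals~\cite{LL12} give a tractable representation of nested
beliefs, which can be compiled into classical planning~\cite{Muise15}. On the deontic side, the
output of Input/Output logics~\cite{MT00} can be computed with SAT solvers, by procedures that have
recently been machine-verified~\cite{Steen26}. Engesser and Ciabattoni~\cite{EC26} treat beliefs and
norms together. They equip a fragment of Chellas' Minimal Deontic Logic~\cite{Chellas80} with
conditional norms and KD45 beliefs~\cite{HM92}, and use it to define the Doxastic Norm Compliance
Optimization Problem (DNCOP). Their main theorem translates every \emph{local} and
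\emph{decision-sound} DNCOP into an instance of weighted partial MaxSAT~\cite{ABL09}. The optima of
this instance are the subjectively optimal decisions, and also the objectively optimal ones when
the DNCOP is \emph{truthful}.

Their proof, the only one we know of, is elementary but indirect. After showing that subjectively
compatible models exist~\cite[Prop.~19]{EC26}, it makes four comparisons. The objectively
compatible models are compared with a propositional valuation (Prop.~22). The subjectively
compatible models are compared with one another (Prop.~26), then with that valuation (Prop.~27),
and finally with the translation (Thm.~30).

We replace these four comparisons by one. The translation of a violation condition is itself a
formula of the logic, so the two can be evaluated at the same world. Beyond what every compatible
model satisfies by definition, the translation assumes just one thing: certain literals that the
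agent believes are true. Self-trust grants this in the subjective case, and truthfulness grants it
in the objective case. In either case, therefore, the violation count of any compatible model is
the MaxSAT cost of the decision.

The resulting proof takes three paragraphs and invokes no result of~\cite{EC26}. The definitions,
the translation and the theorem are due to Engesser and Ciabattoni. We also keep their use of
Tseitin's transformation and their idea of finding a subjectively compatible model at a successor
world, and their Props.~26 and~27 already use self-trust and truthfulness to determine truth
values. Our contribution is the single comparison that makes the intermediate results unnecessary.

\section{Preliminaries: The Logic LDLB and MaxSAT}\label{sec:prelim}
Fix finite sets $\mathit{Prop}$ of propositions and $\mathit{Ag}$ of agents. With
$p\in\mathit{Prop}$ and $i\in\mathit{Ag}$, the formulas $\phi$ and the \emph{objective atoms}
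$\omega$ of the logic LDLB~\cite{EC26} are
\begin{align*}
  \phi   & ::= \omega \mid B_i\phi \mid \neg\phi \mid \phi\land\phi, \\
  \omega & ::= p \mid O\omega \mid F\omega \mid \Ob(\omega|\phi) \mid \Fb(\omega|\phi).
\end{align*}
We use the other Boolean connectives and $\top,\bot$ freely. The operator $B_i$ expresses belief.
Objective atoms of the last four forms are \emph{norms}: they make their \emph{content} $\omega$
obligatory ($O,\Ob$) or forbidden ($F,\Fb$). The last two are \emph{explicit} and have the
\emph{condition} $\phi$.

A \emph{model} $\M=(W,(R_i)_{i\in\mathit{Ag}},V)$ has a non-empty set $W$ of worlds, serial,
transitive and euclidean relations $R_i$ on $W$, and a set $V(w)$ of objective atoms for each
world $w$. An objective atom is true at $w$ iff it lies in $V(w)$, the connectives are classical,
and $B_i\phi$ is true at $w$ iff $\phi$ is true at all $R_i$-successors of $w$. All instances of
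$\Ob(\omega|\phi)\land\phi\to O\omega$ and $\Fb(\omega|\phi)\land\phi\to F\omega$ must be true at
every world. Transitivity and euclideanness give the usual \emph{introspection}
laws~\cite{HM92}:
\[
  B_i\phi\to B_iB_i\phi, \qquad \neg B_i\phi\to B_i\neg B_i\phi .
\]

An instance of \emph{weighted partial MaxSAT} consists of hard clauses and weighted soft clauses.
An assignment is \emph{feasible} if it satisfies the hard clauses. Its \emph{cost} is the total
weight of the soft clauses it falsifies, and it is \emph{optimal} if it is feasible and has least
cost among feasible assignments.

Tseitin's transformation~\cite{Tseitin68} computes from a propositional formula $\theta$, in
polynomial time, a set $\Ts(\theta)$ of clauses with fresh auxiliary variables. An assignment to
the variables of $\theta$ satisfies $\theta$ iff it extends to one satisfying $\Ts(\theta)$. (For
cost-preserving clausal forms in general, see~\cite{LMS19}.)

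\section{Norm Compliance as Optimization}
We recall from~\cite[Sect.~6]{EC26} the notions needed to state the theorem. Throughout,
$a\in\mathit{Ag}$ is the acting agent, and $\Bool(X)$ is the set of Boolean combinations of
members of $X$.

\subsection{Vocabularies and DNCOPs}

\begin{definition}
  By an \emph{atom} (an RDDA in~\cite{EC26}) we mean a formula $X_1\ldots X_k\omega$ with
  $k\geq 0$, where $\omega$ is an objective atom, each $X_j$ is $B_{i_j}$ or $B_{i_j}\neg$, and
  $i_j\neq i_{j+1}$. A \emph{state vocabulary} is a finite set $\Sigma$ of atoms such that
  \begin{enumerate}[label=(\roman*)]
    \item an atom $\alpha$ is in $\Sigma$ whenever $B_i\alpha$ or $B_i\neg\alpha$ is, and
    \item each norm in $\Sigma$ has its content in $\Sigma$ and its condition, if any, in
          $\Bool(\Sigma)$.
  \end{enumerate}
  The members of $\Sigma$ that begin with $B_a$ form the set $\Sigma^a$.
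\end{definition}

\begin{definition}
  A \emph{DNCOP} $\Delta=(\Sigma,\Tr,\Fa,\De,\chi,N,v)$ has the following parts.
  \begin{itemize}
    \item $\De$ is a set of objective atoms, the \emph{decision atoms}. We put
          $\Dbar=\De\cup\{B_a\delta,B_a\neg\delta\mid\delta\in\De\}$.
    \item $\Sigma$ is a state vocabulary. It is the disjoint union of $\Tr$ (atoms fixed true),
          $\Fa$ (atoms fixed false) and $\Dbar$.
    \item $\chi\in\Bool(\De)$ is the \emph{decision constraint}.
    \item $N\subseteq\Sigma$ is a set of norms, with positive integer weights $v(n)$.
  \end{itemize}
  We identify $d\subseteq\De$ with the assignment to $\De$ that makes exactly the members of $d$
  true. The set $\Dec$ of \emph{decisions} consists of those $d$ that satisfy $\chi$.
\end{definition}

\begin{example}\label{ex:robot}
  A care robot decides whether to give a dose ($g$) to a patient who may be asleep ($s$). The dose
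  is prescribed: $n_1=Og$, with weight~$2$. It is forbidden if the robot cannot rule out that the
  patient sleeps: $n_2=\Fb(g|\neg B_a\neg s)$, with weight~$1$. Let $\Delta_1$ have $\De=\{g\}$,
  $\chi=\top$, $N=\{n_1,n_2\}$ and
  \[
    \Tr=\{n_1,n_2,B_an_1,B_an_2\},\qquad \Fa=\{s,B_a\neg s\}.
  \]
  Let $\Delta_2$ result from moving $n_1$ to $\Fa$: the prescription has been withdrawn without the
  robot noticing.
\end{example}

\subsection{The Objective and the Subjective Perspective}
Each decision has a full description, and a smaller one that keeps only the agent's choice and
beliefs.

\begin{definition}
  For a DNCOP $\Delta$ and $d\subseteq\De$, put
  \begin{align*}
    \Choice & =\bigcup_{\delta\in d}\{\delta,B_a\delta,\neg B_a\neg\delta\}\;\cup
    \bigcup_{\delta\in\De\setminus d}\{\neg\delta,\neg B_a\delta,B_a\neg\delta\}, \\
    \Obj    & =\Choice\cup\Tr\cup\{\neg\alpha\mid\alpha\in\Fa\},                  \\
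    \Subj   & =\Choice\cup(\Tr\cap\Sigma^a)\cup\{\neg\alpha\mid\alpha\in\Fa\cap\Sigma^a\}.
  \end{align*}
  A pointed model $(\M,w)$ is \emph{objectively compatible} with $d$ if $\Obj$ holds at $w$. It is
  \emph{subjectively compatible} with $d$ if $\Subj$ holds at $w$ and $wR_aw$ (\emph{self-trust}).
  We call $\Delta$ \emph{decision-sound} if $\Dec\neq\emptyset$ and each $d\in\Dec$ has an
  objectively compatible model.
\end{definition}

\begin{definition}
  The \emph{violation condition} $\chi_n$ of a norm $n$ with content $\omega$ and condition $\phi$
  is $n\land\phi\land\neg\omega$ for an obligation and $n\land\phi\land\omega$ for a prohibition.
  The conjunct $\phi$ is omitted if $n$ is not explicit. The \emph{violation count} of $(\M,w)$ is
  \[
    \viol(\M,w)=\sum_{n\in N:\ \chi_n\text{ true at }w}v(n).
  \]
  Its maxima over the models objectively and subjectively compatible with $d$ are written
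  $\viol^{\mathrm{obj}}(\Delta,d)$ and $\viol^{\mathrm{sub}}(\Delta,d)$. A decision is
  \emph{objectively} or \emph{subjectively optimal} if it minimizes the respective quantity over
  $\Dec$.
\end{definition}

These maxima are defined only when compatible models exist. For decision-sound DNCOPs we check
this in the proof of Theorem~\ref{thm:main}.

\subsection{Locality and Truthfulness}

\begin{definition}
  A DNCOP is \emph{local} if, for each $n\in N$ with content $\omega$,
  \begin{enumerate}[label=(\roman*)]
    \item for each $\alpha\in\{n,\omega\}\setminus\De$, the set $\Tr$ contains exactly one of
          $B_a\alpha$ and $B_a\neg\alpha$, and
    \item the condition of $n$, if any, lies in $\Bool(\Sigma^a)$.
  \end{enumerate}
  It is \emph{truthful} if, for each $\alpha\in\Tr\cup\Fa$, $B_a\alpha\in\Tr$ implies
  $\alpha\in\Tr$, and $B_a\neg\alpha\in\Tr$ implies $\alpha\in\Fa$.
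\end{definition}

\begin{example}
  Both DNCOPs of Example~\ref{ex:robot} are local, and only $\Delta_1$ is truthful. Both are
  decision-sound. Given $d$, take two worlds $w,u$, let every $R_i$ be $\{(w,u),(u,u)\}$, and put
  $V(u)=d\cup\{n_1,n_2,Fg,s\}$ and $V(w)=V(u)\setminus\Fa$. This model, pointed at $w$, is
  objectively compatible with $d$.
\end{example}

\section{A Direct Proof of the Reduction}

\subsection{The Translation}
We use the translation of~\cite[Sect.~6.5]{EC26} unchanged. It views $\chi_n$ as a Boolean
combination of members of $\Sigma$ and does not look inside them.

\begin{definition}\label{def:translation}
  Let $\Delta$ be a local DNCOP. For $n\in N$, the formula $\widehat\chi_n\in\Bool(\De)$ arises
  from $\chi_n$ by the following simultaneous replacements:
  \begin{enumerate}[label=(\roman*)]
    \item for $\delta\in\De$, both $\delta$ and $B_a\delta$ become $\delta$;
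    \item for $\delta\in\De$, the atom $B_a\neg\delta$ becomes $\neg\delta$;
    \item an objective atom $\alpha\in\Tr\cup\Fa$ becomes $\top$ if $B_a\alpha\in\Tr$, and $\bot$
          if $B_a\neg\alpha\in\Tr$;
    \item an atom in $\Tr\cap\Sigma^a$ becomes $\top$, and one in $\Fa\cap\Sigma^a$ becomes $\bot$.
  \end{enumerate}
  The MaxSAT instance $I(\Delta)$ has as variables the decision atoms, a new variable $z_n$ for
  each $n\in N$, and auxiliary variables. Its hard clauses are those of $\Ts(\chi)$ and of all
  $\Ts(z_n\leftrightarrow\widehat\chi_n)$, formed with disjoint sets of auxiliary variables. Its
  soft clauses are the $\neg z_n$, with weights $v(n)$.
\end{definition}

The replacements are well defined. Every atom of $\chi_n$ lies in $\Sigma$ and, by locality, is
$n$, the content of $n$, or a member of $\Sigma^a$. Rules (i) and (ii) cover those in $\Dbar$.
Rules (iii) and (iv) cover the rest, and locality selects exactly one value in (iii).

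\begin{example}\label{ex:translation}
  For both $\Delta_1$ and $\Delta_2$ we get $\widehat\chi_{n_1}=\top\land\neg g$ and
  $\widehat\chi_{n_2}=\top\land\neg\bot\land g$. Giving the dose costs~$1$ and withholding it
  costs~$2$, so the MaxSAT instance selects $\{g\}$.
\end{example}

\subsection{Correctness for Both Perspectives}

\begin{theorem}[Engesser and Ciabattoni~\cite{EC26}]\label{thm:main}
  Let $\Delta$ be a local, decision-sound DNCOP. Then $I(\Delta)$ is computable in polynomial time,
  and restricting its optimal assignments to $\De$ yields exactly the subjectively optimal
  decisions. If moreover $\Delta$ is truthful, it yields exactly the objectively optimal decisions
  as well.
\end{theorem}

\begin{proof}
  The replacements need only lookups in $\Delta$, and $\Ts$ runs in polynomial time, so the whole
  construction does. Up to auxiliary variables, a feasible assignment is the same as a decision
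  $d\in\Dec$ together with the values that $d$ gives to the $\widehat\chi_n$, stored in the $z_n$.
  Its cost is
  \[
    c(d)=\sum_{n\in N:\ d\text{ satisfies }\widehat\chi_n}v(n).
  \]
  So it suffices to fix $d\in\Dec$ and show, for each perspective concerned, that compatible models
  exist and all have violation count $c(d)$.

  \smallskip\noindent\emph{Existence.}
  Decision-soundness provides an objectively compatible $(\M,w)$. At $w$, agent $a$ believes every
  member of $\Subj\subseteq\Obj$: the decision literals by $\Choice$, and the others by
  introspection. Hence $\Subj$ holds at any $R_a$-successor $u$ of $w$. Such a $u$ exists by
  seriality, and $uR_au$ by euclideanness. Thus $(\M,u)$ is subjectively compatible.

  \smallskip\noindent\emph{Violation count.}
  Now let $(\M,w)$ be any subjectively compatible model or, if $\Delta$ is truthful, any
  objectively compatible one. In both cases $\Subj$ holds at $w$, so rules (i), (ii) and (iv)
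  preserve truth values at $w$. Rule (iii) takes the literal $\lambda\in\{\alpha,\neg\alpha\}$ with
  $B_a\lambda\in\Tr$ and gives $\alpha$ the value that makes $\lambda$ true. But $\lambda$ is true
  at $w$: in the first case because $B_a\lambda\in\Subj$ and $wR_aw$, and in the second because
  truthfulness puts $\lambda$ in $\Obj$. Hence $\chi_n$ and $\widehat\chi_n$ have the same truth
  value at $w$. The decision atoms true at $w$ are those in $d$, so $\viol(\M,w)=c(d)$. \qed
\end{proof}

\subsection{Consequences of the Argument}
Propositions~26 and~27 of~\cite{EC26}, which are steps of the original proof, can now be read off.

\begin{corollary}
  Let $\Delta$ be a local, decision-sound DNCOP and $d\in\Dec$. All models subjectively compatible
  with $d$ have the same violation count. If $\Delta$ is also truthful, then
  $\viol^{\mathrm{sub}}(\Delta,d)=\viol^{\mathrm{obj}}(\Delta,d)$.
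\end{corollary}

\begin{proof}
  All these numbers were shown to equal $c(d)$. \qed
\end{proof}

\begin{remark}
  The original proof reaches the objective statement through the subjective one, and so relies on
  the KD45 frame conditions. Our objective case uses only that $\Obj$ is satisfiable and that the
  connectives are classical. For local, truthful DNCOPs it therefore holds under any other
  interpretation of the operators $B_i$, provided that decision-soundness holds, and objective
  violations are counted, in that semantics.
\end{remark}

\begin{remark}
  Truthfulness is used only for rule (iii), and it cannot be dropped. In $\Delta_2$ this rule
  replaces the false atom $n_1$ by $\top$. The objective counts of $\emptyset$ and $\{g\}$ are $0$
  and $1$, yet $I(\Delta_2)$ selects $\{g\}$ (Example~\ref{ex:translation}).
\end{remark}

\section{Conclusions and Future Work}
For local, decision-sound DNCOPs, the MaxSAT reduction is correct because its replacements preserve
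truth in every subjectively compatible model and, under truthfulness, in every objectively
compatible one. There is no need to compare models with one another or to introduce an objective
valuation.

The argument also shows what has to change for non-local DNCOPs, whose treatment is left open
in~\cite{EC26}. If the agent is undecided about an atom of a violation condition, its truth value
may vary among the subjectively compatible models, and then no constant can replace it. An encoding
for such problems has to account for the maximum over these models.

\end{document}
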